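# A Sharp Missing-Rate Threshold for Fully Bayesian Factorization of Large Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-identifiability regularizes Bayesian matrix factorization even when the prior is flat and the rank is unrestricted. We determine how many missing entries this effect can bear. We study the exact posterior under Gaussian priors when the matrix dimensions and the inner dimension are large and proportional, and entries are missing independently at a fixed rate. A sharp transition occurs where the number of observed entries equals twice the learning coefficient of the fully observed model. Below the critical missing rate, the posterior stays bounded as the prior becomes flat. Above it, the posterior mean tends to the data with zeros in the missing positions. For square factors the critical rate is 1/4. The same formula gives the threshold for posterior recovery of a generic true matrix as the noise vanishes, provided that the matrix is sufficiently close to square or that its rank is of smaller order than its size. The main tool is an asymptotically sharp count of matrices with prescribed support and Smith form.

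## 1 Introduction

Bayesian matrix factorization predicts the missing entries of an $L\times M$ matrix by writing it as a product $BA^\top$ with inner dimension $H$ and averaging over the factors [4]. Nakajima and Sugiyama [1] showed that its variational approximation shrinks singular values even under a flat prior with $H=\min(L,M)$, and they traced this to the non-identifiability of the factors. The effect was later called *model-induced regularization*, and it is also present in the exact posterior [2]. These analyses, and the global variational solution [3], concern a complete matrix. The paper [1] left the explicit treatment of missing entries open.

For the exact posterior, the strength of the effect is measured by the *learning coefficient* $\lambda$ [5]. The paper [6] computed it for a fully observed matrix, and the paper [7] rederived it by counting arcs according to their Smith form. With missing entries, risk bounds are known for priors designed to favor low rank [8] and for Gibbs posteriors [9]. These upper bounds do not locate a transition. The paper [10] predicted transitions by statistical-physics methods when the prior and the rank match the truth. The paper [11] showed that random interpolating factorizations stop generalizing as $H\to\infty$ with the matrix size fixed. The underlying polynomial equations have been studied in [12, 13].

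In this paper, we locate the transition of the exact posterior when $L$, $M$ and $H$ are proportional and entries are missing independently. It occurs at $2\lambda$ observed entries.

- For the flat-prior limit, we prove this for all proportions and all data (Theorem 1).
- For small-noise recovery of a generic matrix of rank $H^*$, we prove it when $|M-L|\le H-H^*$ or $H^*=o(L)$ (Theorem 2). This includes square matrices of every rank.

Both results follow from a bound on the number of low-rank matrices supported on a dense random pattern, valid over every truncated power series ring with finite coefficient field (Theorem 3).

## 2 Bayesian Approach to Matrix Factorization

This section fixes the model and recalls two ways of estimating it.

### 2.1 Formulation

Assume $L\le M$. Let $\Omega$ be the set of observed positions, $S$ its complement, and $W$ the indicator matrix of $\Omega$. We write $\bullet$ for the entrywise product and $\|\cdot\|$ for the Frobenius norm. The model is $X=BA^\top$ with $A\in\mathbb R^{M\times H}$ and $B\in\mathbb R^{L\times H}$, and

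$$
p(Y|A,B)\propto\exp\Big(-\frac{\|W\bullet(Y-BA^\top)\|^2}{2\sigma^2}\Big),\qquad
\phi(A,B)\propto\exp\Big(-\frac{\|A\|^2}{2c_a^2}-\frac{\|B\|^2}{2c_b^2}\Big).
$$

The prior law of $X$ depends on the hyperparameters only through $c=c_ac_b$. The flat prior is the limit $c\to\infty$.

### 2.2 Maximum A Posteriori (MAP) Estimation

For $H\ge L$, MAP estimation is least squares with a trace-norm penalty [14]. As the noise vanishes, it selects a completion of minimum trace norm. Suppose that the true matrix has bounded rank and Gaussian factors. Then this completion is exact with high probability at every fixed missing rate below one [15].

### 2.3 Fully Bayesian (FB) Estimation

Let $\Pi$ denote posterior probability and $\langle\cdot\rangle$ posterior expectation. The FB estimator is $\widehat X=\langle X\rangle$. For a true matrix $X^*$ of rank $H^*\le\min(L,H)$, put

$$
J=H+H^*,\qquad \kappa(s)=(L-s)(J-s)+Ms,\qquad 2\lambda=\min_{s=H^*,\dots,L}\kappa(s). \tag{1}
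$$

**Proposition 1.** [6, 7] *Within any sufficiently large ball of parameters, the set $\{\|BA^\top-X^*\|\le\sigma\}$ has volume of order $\sigma^{2\lambda}$ or $\sigma^{2\lambda}\log(1/\sigma)$ as $\sigma\to0$.*

The learning coefficient $\lambda_W$ of the partially observed model is defined by

$$
\phi\big(\|W\bullet(X-X^*)\|\le\sigma\big)=\sigma^{2\lambda_W+o(1)}.
$$

## 3 Analysis of the FB Approach

We work in the *large-scale limit*: $L\to\infty$, the ratios $M/L$, $H/L$ and $H^*/L$ have finite limits, and the limit of $H/L$ is positive. Each entry is missing independently with a fixed probability $q\in(0,1)$.

"With high probability" refers to the choice of $\Omega$ as $L\to\infty$. Limits in $\sigma$ or $c$ are taken with the dimensions and $\Omega$ fixed, and the constants in them may depend on both.

Define the *critical rate*

$$
q^*=\lim\Big(1-\frac{2\lambda}{LM}\Big)=\lim
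\begin{cases}
\dfrac{\max(0,L+M-H-H^*)^2}{4LM} & (M-L\le H-H^*),\\[3mm]
\Big(1-\dfrac{H^*}{L}\Big)\Big(1-\dfrac HM\Big) & (M-L>H-H^*).
\end{cases}
$$

We state the results in Sections 3.1 and 3.2, and prove them in Sections 3.3 and 3.4.

### 3.1 Regularization Properties of FB

Our first theorem describes the flat-prior limit. It makes no assumption on the data.

**Theorem 1.** *Let $q_0$ be the critical rate for $H^*=0$. In the large-scale limit, the following hold with high probability, simultaneously for all $Y$ and all $\sigma>0$.*

*(i) If $q<q_0$, then $\langle\|X\|^2\rangle$ stays bounded as $c\to\infty$.*

*(ii) If $q>q_0$, then $\widehat X\to W\bullet Y$ as $c\to\infty$. Moreover, for each missing entry, the posterior probability of every bounded interval tends to zero.*

For the choice $H=L$ made in [1], with $L/M\to\alpha$,

$$
q_0=\frac1{4\alpha}\quad(\alpha\ge\tfrac12),\qquad q_0=1-\alpha\quad(\alpha\le\tfrac12).
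$$

Below this rate, the factorization alone confines every missing entry. Above it, the regularization disappears from the flat-prior estimator: observed entries are not shrunk, and missing entries are estimated by zero.

### 3.2 Generalization Properties of FB

We now fix $c_a,c_b$ and let $Y=X^*+\sigma\mathcal E$. Here $\mathcal E$ is any fixed matrix, and $X^*=B^*A^{*\top}$ with $A^*\in\mathbb R^{M\times H^*}$ and $B^*\in\mathbb R^{L\times H^*}$. We call $X^*$ *generic* if $(A^*,B^*)$ avoids a proper algebraic subset, which may depend on $\Omega$.

**Theorem 2.** *In the large-scale limit, assume that*

$$
M-L\le H-H^*\qquad\text{or}\qquad H^*=o(L). \tag{2}
$$

*Then the following hold with high probability.*

*(i) If $q<q^*$, then for generic $X^*$ we have $\lambda_W=\lambda$ and*

$$
\langle\|X-X^*\|^2\rangle=O(\sigma^2)\qquad(\sigma\to0).
$$

*(ii) If $q>q^*$, then $\lambda_W=|\Omega|/2$ for almost every $(A^*,B^*)$. If $(A^*,B^*)$ is drawn from any probability density, then every missing position $(l,m)$ satisfies*

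$$
\lim_{\delta\to0}\ \limsup_{\sigma\to0}\ \mathbb E\,\Pi\big(|X_{lm}-X^*_{lm}|\le\delta\big)=0 .
$$

Thus the posterior concentrates on the true values of all missing entries, or of none. In both cases $\lambda_W=\min(\lambda,|\Omega|/2)$ exactly.

**Comparison with MAP:** Take $L=M=H$ and a true matrix of bounded rank with Gaussian factors. For $1/4<q<1$, the posterior mode recovers $X^*$ by Section 2.2, but the posterior does not concentrate there.

**The Price of an Unknown Rank:** Let $L=M$ and $H^*/L\to\eta\in(0,1)$. The proof of Theorem 2 with $H=H^*$ also gives the following.

**Corollary 1.** *If $q<(1-\eta)^2$, then with high probability a generic $X^*$ is the only matrix of rank at most $H^*$ with its observed entries.*

The rate $(1-\eta)^2$ is the limit set by counting parameters. With $H=L$, the critical rate is $(1-\eta)^2/4$. Hence FB with square factors can fill in asymptotically one quarter as many entries as are recoverable when the rank is known.

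### 3.3 Matrices with Prescribed Support

**Modules over Truncated Power Series:** Let $\mathbb F$ be a field with $F$ elements, and let $R=\mathbb F[t]/(t^k)$. Dimensions of $R$-modules are taken over $\mathbb F$. In counting statements, $\lesssim$ and $\asymp$ hide constants that may depend on $k$ and the matrix dimensions, but not on $F$. We may therefore fix row orders, sets of columns and similar discrete data at no cost.

A finite $R$-module $K$ is a direct sum of cyclic modules. Its *type* is $w=(w_1\ge\dots\ge w_k)$, where $w_y$ is the number of summands of dimension at least $y$. For the module generated by the columns of a matrix, the type records the Smith form. Let $K[y]$ be the kernel of $t^y$ on $K$. We use the following standard facts.

**Proposition 2.** [16, 17] *Let $K$ and $K'$ have types $w$ and $w'$.*

*(a) We have $\dim K[y]=w_1+\dots+w_y$, $\dim\operatorname{Hom}(K,K')=\sum_y w_yw'_y$ and $\#\operatorname{Aut}K\asymp F^{\sum_y w_y^2}$. The duality $K\mapsto\operatorname{Hom}(K,R)$ is exact and preserves type.*

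*(b) If $K'$ is a submodule or a quotient of $K$, then $w'_y\le w_y$. If it is the quotient by a submodule with $n$ generators, then $w'_y\ge w_y-n$.*

*(c) The number of submodules of $R^n$ of type $w$ that contain a given submodule of type $w'$ is $\lesssim F^{\sum_y(w_y-w'_y)(n-w_y)}$.*

**The Counting Bound:** For $0\le w\le L$, define

$$
d_\rho(w)=\max\{\rho Mw,\ \rho LM-(L-w)(M-w)\}.
$$

For a pattern of density $\rho$, the first term is the dimension of the matrices supported on $w$ of its rows. The second is the dimension expected from the codimension of the rank-$w$ matrices. Note that

$$
d_{\rho'}(w)\ge d_\rho(w)+(\rho'-\rho)Mw\qquad(\rho'\ge\rho). \tag{3}
$$

The next theorem shows that no substantially larger family exists.

**Theorem 3.** *Fix $0<\rho<\rho'<1$, and let $L\le M=O(L)$ and $0\le r=o(L)$. Let $P$ contain each position independently with probability $\rho$. With high probability, the following holds for $P$ and for every set obtained from it by adding one position.*

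*For any $k$ and $\mathbb F$, let $C\subset R^L$ be the column module of an $L\times r$ matrix all of whose $r\times r$ minors are units. The number of $T\in R^{L\times M}$ supported on $P$ whose columns generate a submodule of $R^L/C$ of type $w$ is*

$$
\lesssim F^{\sum_y d_{\rho'}(w_y)}.
$$

*Proof.* Put $\epsilon=(\rho'-\rho)/7$, $\bar\rho=\rho+2\epsilon$, $\theta=\epsilon^{1+1/\epsilon}$ and $d=d_{\bar\rho}$. The function

$$
d(w)=\bar\rho LM-(L-w)\min(\bar\rho M,M-w) \tag{4}
$$

is nondecreasing, and it equals $\bar\rho Mw$ for $w\le(1-\bar\rho)M$.

Let $P_m$ be the set of rows of $P$ in column $m$. Hoeffding's inequality and union bounds give the following with high probability, with room for one added position.

- **(R1)** Each row has at most $\bar\rho M$ positions in $P$, and each column has at most $\bar\rho L$.
- **(R2)** For each set $\mathcal M$ of at least $\theta M$ columns, all but at most $\sqrt L$ rows lie outside $P_m$ for at least $(1-\rho-\epsilon)|\mathcal M|$ columns $m\in\mathcal M$.
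- **(R3)** For any set of at most $1+1/\epsilon$ columns, at least $r$ rows lie in none of their sets $P_m$.

For example, (R2) fails with probability at most $2^{L+M}\exp(-2\epsilon^2\theta M\sqrt L)$.

Let $V=R^L/C\cong R^{L-r}$. An element of $C$ that vanishes on $r$ rows is zero. By (R3), $R^{P_m}$ therefore embeds in $V$. Call its image $V_m$.

For a submodule $K\subset V$ of type $w$, put

$$
K_m=K\cap V_m,\qquad e(K)=\sum_m\dim K_m,\qquad d(K)=\sum_y d(w_y).
$$

Call $K$ *admissible* if $K=\sum_mK_m$. We use the same notation for submodules of $R^L$, with $R^{P_m}$ in place of $V_m$.

The number to be bounded is at most $\sum_KF^{e(K)}$, summed over admissible $K$ of type $w$. Put $D=\sum_yw_y$. We will associate three smaller modules with each $K$, count the smallest, and then reconstruct $K$.

*Step 1: Enlarging a module.* We claim that, given any submodule $K'$ of type $w'$,

$$
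\#\{\text{admissible }K\supset K'\text{ of type }w\}\lesssim F^{d(K)-d(K')}. \tag{5}
$$

This holds both in $V$ and in $R^L$.

Let $y_0$ be the number of indices with $w_y>(1-\bar\rho)M$. First choose $K[y_0]\supset K'[y_0]$. By Proposition 2(c), the exponent of the number of choices is at most $\sum_{y\le y_0}(w_y-w'_y)(L-w_y)$. For these indices, (4) gives

$$
d(w_y)-d(w_y')\ge(w_y-w'_y)(M-w_y)\ge(w_y-w'_y)(L-w_y).
$$

The module $K'+K[y_0]$ has codimension

$$
\dim t^{y_0}K-\dim t^{y_0}K'=\sum_{y>y_0}(w_y-w'_y)
$$

in $K$. Enlarge it one dimension at a time. If the current module $N$ differs from $K$, admissibility provides an $m$ and a vector $v\in K_m\setminus N$ with $tv\in N$. The class of $v$ lies in $(V_m/(V_m\cap N))[1]$, which has dimension at most $|P_m|\le\bar\rho M$. Each step thus has $\lesssim F^{\bar\rho M}$ choices. Since $d(w_y)-d(w'_y)=\bar\rho M(w_y-w_y')$ for $y>y_0$, this proves (5).

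*Step 2: Removing $C$.* Start with $N=0$. As long as some $K_m$ increases $\dim N$ by more than $\epsilon D$, add it to $N$. At most $1/\epsilon$ columns are selected.

Lift each selected $K_m$ to $R^{P_m}$, and let $K^{(1)}\subset R^L$ be the sum of the lifts. This module is admissible. By (R3), the quotient map is injective on vectors supported on the selected sets $P_m$ together with any one further set. Hence $K^{(1)}\cong N$, and $K^{(1)}_m\cong N\cap V_m$ for every $m$. The stopping rule gives

$$
e(K)\le e(K^{(1)})+\epsilon MD. \tag{6}
$$

By (5), there are $\lesssim F^{d(K)-d(K^{(1)})}$ choices of $K$ given $K^{(1)}$.

*Step 3: Finding a homogeneous set of columns.* Call a set $\mathcal M$ of columns *homogeneous* if, whenever $\mathcal M'\subset\mathcal M$ and $|\mathcal M'|\ge\epsilon|\mathcal M|$,

$$
\dim\sum_{m\in\mathcal M'}K^{(1)}_m\ \ge\ \dim\sum_{m\in\mathcal M}K^{(1)}_m-\epsilon D .
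$$

One can pass to a violating subset at most $1/\epsilon$ times in succession. Every set of at least $\epsilon M$ columns therefore contains a homogeneous set of size at least $\theta M$. Extract such sets until fewer than $\epsilon M$ columns remain. This extraction is in the spirit of the stable regularity lemma [18].

Let $I$ be the set of rows that are exceptional in (R2) for some extracted set. For large $L$,

$$
|I|\le\sqrt L/\theta\le\epsilon(1-\bar\rho)M.
$$

Let $\pi$ set the coordinates in $I$ to zero. Put $K^{(2)}=\pi K^{(1)}$, which is admissible, and $N=K^{(1)}\cap R^I$.

Given $K^{(2)}$, the module $K^{(1)}$ is determined by $N$ and a homomorphism $K^{(2)}\to R^I/N$. By Proposition 2, there are $\lesssim F^{|I|D}\le F^{\epsilon MD}$ choices.

Filter $N$ by successive coordinates, and let $\nu_l$ be the dimension of the $l$-th graded piece. Then $\dim N_m\le\sum_{l\in P_m}\nu_l$. Together with (R1), this gives

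$$
e(N)\le\bar\rho M\dim N=\bar\rho M\sum_y\big(w^{(1)}_y-w^{(2)}_y\big)\le d(K^{(1)})-d(K^{(2)})+\epsilon MD. \tag{7}
$$

For the last inequality, use the linearity of $d$ when $w_y^{(1)}\le(1-\bar\rho)M$. For the other indices, use monotonicity and $w^{(1)}_y-w^{(2)}_y\le|I|\le\epsilon w_y^{(1)}$, which follows from Proposition 2(b).

Among the extracted sets, choose $\mathcal M$ with the largest average of $\dim\pi K^{(1)}_m$. Put

$$
K^{(3)}=\sum_{m\in\mathcal M}\pi K^{(1)}_m,\qquad e_{\mathcal M}(K^{(3)})=\frac M{|\mathcal M|}\sum_{m\in\mathcal M}\dim K^{(3)}_m .
$$

The leftover columns contribute at most $\epsilon MD$, so

$$
e(K^{(1)})\le e(N)+e_{\mathcal M}(K^{(3)})+\epsilon MD. \tag{8}
$$

By (5), there are $\lesssim F^{d(K^{(2)})-d(K^{(3)})}$ choices of $K^{(2)}$ given $K^{(3)}$.

The module $K^{(3)}$ vanishes on $I$. Applying $\pi$ does not increase codimensions, so it also satisfies

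$$
\sum_{m\in\mathcal M'}K_m^{(3)}\ \text{ has codimension at most }\epsilon D\text{ in }K^{(3)} \tag{9}
$$

for every $\mathcal M'\subset\mathcal M$ with $|\mathcal M'|\ge\epsilon|\mathcal M|$.

*Step 4: Counting row by row.* Fix $\mathcal M$, $I$ and the type $v$ of $K^{(3)}$. We show that the modules with these two properties satisfy

$$
\sum_{K^{(3)}}F^{e_{\mathcal M}(K^{(3)})}\lesssim F^{\sum_yd(v_y)+\epsilon MD}. \tag{10}
$$

Fix an abstract module $U$ of type $v$. Each $K^{(3)}$ is the image of $\asymp F^{\sum v_y^2}$ embeddings of $U$. An embedding is a list of functionals $\beta_l\in\operatorname{Hom}(U,R)$, $l\notin I$, that generate the dual of $U$.

Order the rows greedily, so that each $\beta_l$ increases the dimension of the span of its predecessors as much as possible. An element of maximal order generates a direct summand. The nonzero increases are therefore the dimensions of the cyclic summands of $U$. In particular, exactly $v_y$ of them are at least $y$.

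For $m\in\mathcal M$ and $l\notin P_m\cup I$, let $U_{lm}$ be the common kernel of the earlier $\beta_i$ with $i\notin P_m$. Put $o_{lm}=\dim\beta_l(U_{lm})$. Then

$$
\dim K^{(3)}_m=\dim U-\sum_l o_{lm}.
$$

The module $U_{lm}$ contains the common kernel of all earlier functionals. By duality, $o_{lm}$ is at least the greedy increase at row $l$.

For each $l\notin I$, let $\mathcal M_l$ consist of $\lceil\epsilon|\mathcal M|\rceil$ columns with the smallest values of $o_{lm}$. Let $o_l$ be the largest value on $\mathcal M_l$, and put $n_y=\#\{l:o_l\ge y\}$. Then $v_y\le n_y\le L$. By (R2), at least $(1-\bar\rho)|\mathcal M|$ columns have $o_{lm}\ge o_l$. Hence

$$
e_{\mathcal M}(K^{(3)})\le\sum_y\big[Mv_y-(1-\bar\rho)Mn_y\big]. \tag{11}
$$

Now fix the row order and all $\mathcal M_l$ and $o_l$, and choose the functionals in order. The functional $t^{o_l}\beta_l$ vanishes on

$$
U'=\sum_{m\in\mathcal M_l}U_{lm}.
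$$

This submodule is determined by the earlier functionals, and it has codimension at most $\epsilon D$ by (9). The restriction of $\beta_l$ to $U'$ has at most $F^{v_1+\dots+v_{o_l}}$ possible values. Each has at most $F^{\epsilon D}$ extensions to $U$. There are thus at most $F^{\sum_yn_yv_y+\epsilon LD}$ embeddings.

Divide by the number of automorphisms and use (11). The resulting exponent is at most

$$
\sum_y\big[n_yv_y-v_y^2+Mv_y-(1-\bar\rho)Mn_y\big]+\epsilon MD .
$$

Each summand is affine in $n_y$. At $n_y=v_y$ it equals $\bar\rho Mv_y$, and at $n_y=L$ it equals $\bar\rho LM-(L-v_y)(M-v_y)$. It is therefore at most $d(v_y)$, which proves (10).

*Conclusion.* Combine (6), (7), (8) and (10) with the three reconstruction counts. The differences of $d$ telescope, and we obtain

$$
\sum_KF^{e(K)}\lesssim F^{\sum_yd(w_y)+5\epsilon MD}.
$$

By (3), this exponent is at most $\sum_yd_{\rho'}(w_y)$. ∎

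### 3.4 Proofs of Theorems 1 and 2

**From Counting to Real Integrals:** Let $f$ and $g$ be finite lists of integer polynomials in $N$ variables, neither identically zero. Their ideals have a common log resolution defined over $\mathbb R$ [19]. Near each real point of it, there are coordinates $u$ in which

$$
\|f\|\asymp\prod_i|u_i|^{k_i},\qquad\|g\|\asymp\prod_i|u_i|^{k'_i},\qquad dx\asymp\prod_i|u_i|^{a_i-1}du. \tag{12}
$$

Each triple $(k_i,k_i',a_i)$ equals $(0,0,1)$ or belongs to a prime divisor of the resolution. We write $\operatorname{ord}$ for the smallest order in $t$ of a list of power series.

**Proposition 3.** [20, 21] *Let $(k,k',a)$ belong to a divisor whose image is not contained in the zero set of an integer polynomial $h$. Suppose that, over all finite fields, a uniformly random point of $\mathbb F[[t]]^N$ satisfies*

$$
\operatorname{ord}f=k,\qquad\operatorname{ord}g=k',\qquad\operatorname{ord}h=0
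$$

*with probability $\lesssim F^{-\gamma}$. Then $a\ge\gamma$.*

Indeed, the complex arcs with these orders contain a cylinder of codimension $a$, coming from arcs transverse to the divisor [20]. By reduction to finite fields and the Lang–Weil estimate [21], they form a set of codimension at least $\gamma$. The paper [7] used arc counting for the fully observed model, and the paper [22] related singularities to the continuity of densities.

By rescaling, we take $c_a=c_b=1$ in the proof of Theorem 2.

**Proof of Theorem 2(i):** Put $r=0$ under the first alternative in (2), and $r=H^*$ under the second. The parabola $\kappa$ has its vertex at $(L+J-M)/2$, which is at least $H^*$ under the first alternative. In both cases, therefore, $\kappa(s)\ge2\lambda$ for integers $s\in[r,L]$, and $\kappa(s)\ge2\lambda-\frac14$ for real $s\in[r,L]$.

Regard $A,B,A^*,B^*$ as variables. Put $\tilde B=(B^*,B)$ and $\tilde A=(-A^*,A)$. Let $g$ list all entries of

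$$
\tilde B\tilde A^\top=BA^\top-B^*A^{*\top},
$$

and let $f$ list those in $\Omega$. Let $h$ be the product of the $r\times r$ minors of the first $r$ columns of $\tilde B$, with $h=1$ if $r=0$.

*The count.* Draw all variables uniformly from $R$. Condition on the first $r$ columns of $\tilde B$, assuming that $h$ is a unit, and let $C$ be their span. Fix $T$ supported on $S$, of type $w$ modulo $C$.

If $\tilde B\tilde A^\top=T$, then the column module $U$ of $\tilde B$ contains $C$ and the columns of $T$. Its type $s$ satisfies $r+w_y\le s_y\le\min(L,J)$. For a given $s$:

- there are $\lesssim F^{\sum_y(s_y-r-w_y)(L-s_y)}$ choices of $U$;
- the other $J-r$ columns of $\tilde B$ lie in $U$ with probability $F^{-(J-r)\sum_y(L-s_y)}$;
- given $\tilde B$ with column module $U$, we have $\tilde B\tilde A^\top=T$ with probability $F^{-M\sum_ys_y}$.

Consequently,

$$
\Pr(\tilde B\tilde A^\top=T)\lesssim\max_sF^{-\sum_y[\kappa(s_y)+w_y(L-s_y)]}. \tag{13}
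$$

Put $q_L=1-2\lambda/(LM)$. For numbers $w\ge1$ and $r+w\le s\le\min(L,J)$, we claim that

$$
\kappa(s)+w(L-s)\ge2\lambda-\tfrac14+d_{q_L}(w). \tag{14}
$$

For the second term in $d_{q_L}$, use $\kappa(s)\ge Ms$ and $(s-w)(M-w)\ge0$ to obtain

$$
\kappa(s)+w(L-s)\ge w(L+M-w)=2\lambda+q_LLM-(L-w)(M-w).
$$

The two terms coincide at $w=L$. For the first term with $w<L$, put $s'=L(s-w)/(L-w)\in[s-w,s]$. Then

$$
\kappa(s)+w(L-s)-Mw=(L-s)(J-s+w)+M(s-w)\ge\Big(1-\frac wL\Big)\kappa(s').
$$

Since $\kappa(s')\ge2\lambda-\frac14$ and $Mw+(1-w/L)2\lambda=2\lambda+q_LMw$, the claim follows.

Choose $q<q'<q^*$, and apply Theorem 3 to $P=S$. By (3) and (14), for large $L$,

$$
\kappa(s)+w(L-s)-d_{q'}(w)\ge
\begin{cases}2\lambda&(w=0),\\2\lambda+3&(w\ge1).\end{cases}
$$

Suppose that $T$ has order $k'\le k$, where $k'=k$ means $T=0$. Each $R^{P_m}$ embeds in $R^L/C$, so $w_y\ge1$ exactly for $y\le k-k'$. Summing (13) over these $T$ gives

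$$
\Pr\big(h\text{ is a unit},\ f=0,\ g\text{ has order }k'\big)\lesssim F^{-2\lambda k-3(k-k')}. \tag{15}
$$

*The real integral.* Compactify the $(A,B)$-space to a projective space, keeping $(A^*,B^*)$ as parameters. Take a log resolution of $f$, $g$ and the hyperplane at infinity. By generic smoothness, it restricts over generic $(A^*,B^*)$ to a log resolution with the same numerical data. Only divisors that dominate the parameter space occur there.

Fix such real parameters. The real points of this resolution form a compact set, which we cover by finitely many charts $[-1,1]^n$ of the form (12). Call an index *finite* if it does not correspond to a divisor over infinity. By (15) and Proposition 3, every finite index satisfies

$$
k_i'\le k_i,\qquad a_i\ge2\lambda k_i+3(k_i-k_i').
$$

Hence $a_i\ge2\lambda k_i$ and $a_i+2k'_i\ge(2\lambda+2)k_i$. In either inequality, equality holds exactly when $k_i=k_i'$ and $a_i=2\lambda k_i$. Let $\mu$ be the number of such indices in a given chart.

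We use the standard monomial estimate [5]. If $\Lambda>0$, $b_i>0$ and $b_i\ge\Lambda k_i$, with equality for $\mu$ indices, then for all $\tau>0$,

$$
\int_{[0,1]^n}\prod_iu_i^{b_i-1}\exp\Big(-\tau^{-2}\prod_iu_i^{2k_i}\Big)du=O\big(\tau^\Lambda(1+|\log\tau|)^{\max(\mu-1,0)}\big).
$$

Apply it to the finite coordinates, holding the others fixed. The result is bounded by a fixed negative power of the coordinates at infinity. The Gaussian prior vanishes faster than any power of those coordinates. Thus the chart contributes

$$
O\big(\sigma^{2\lambda+2}|\log\sigma|^{\max(\mu-1,0)}\big) \tag{16}
$$

to the integral

$$
\mathcal I(\sigma)=\int(\sigma^2+\|g\|^2)\,e^{-\|f\|^2/(4\sigma^2)}\,d\phi .
$$

On the other hand, $\phi(\|g\|\le\sigma)$ is at least a constant times $\sigma^{2\lambda}|\log\sigma|^{\max(\mu-1,0)}$. For $\mu=0$, this follows from Proposition 1. For $\mu\ge1$, integrate over the $\mu$ equality coordinates in the same chart, keeping all others in $[\frac12,1]$. Therefore

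$$
\mathcal I(\sigma)=O\big(\sigma^2\phi(\|g\|\le\sigma)\big).
$$

The unnormalized likelihood is at most $e^{\|\mathcal E\|^2/2}e^{-\|f\|^2/(4\sigma^2)}$. On $\{\|g\|\le\sigma\}$ it is at least $e^{-(1+\|\mathcal E\|)^2/2}$. This proves $\langle\|g\|^2\rangle=O(\sigma^2)$. Finally, (16) and Proposition 1 give $\lambda_W=\lambda$. ∎

**Proof of Corollary 1:** Take $H=H^*$, so that $2\lambda=2LH-H^2$. Apply (15) with $k=1$ and $k'=0$. For generic $X^*$, the pairs $(A,B)$ with $f=0$ and $g\ne0$ form a set of codimension at least $2\lambda+3$.

Any other completion of rank at most $H$ has a factorization in which $B$ has full column rank. The orbit of this factorization under $GL_H$ lies in that set and has codimension $2\lambda$. This is impossible. ∎

**Integrability above the Threshold:** The remaining assertions rest on the following lemma.

**Lemma 1.** *Assume (2) and $q>q^*$. With high probability, the following hold when $P$ is $\Omega$, or $\Omega$ with any one position added. The complex matrices of rank $w$ supported on $P$ form a set of dimension at most $(J-3)w$, and*

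$$
\int_{\mathbb R^P}(1+\|T\|)^2\det(I_L+TT^\top)^{-J/2}\,dT<\infty. \tag{17}
$$

*Proof.* Put $p_L=\min_{s=0,\dots,L}\kappa(s)/(LM)$. By (2), $p_L\to1-q^*$. Since

$$
\kappa(0)=LJ,\qquad\kappa(L-w)=Jw+(L-w)(M-w),
$$

we have $d_{p_L}(w)\le Jw$.

Apply Theorem 3 with $r=0$ and $\rho=1-q<\rho'<1-q^*$. By (3), for large $L$, the number of $T\in R^P$ whose column module has dimension $D$ is $\lesssim F^{(J-3)D}$. The case $k=1$ gives the dimension statement by [21].

Now take variables $(z,T)$. Let $f=z$, and let $g$ list the maximal minors of $(zI_L,T)$. Then $\|g\|^2=\det(z^2I_L+TT^\top)$. If $\operatorname{ord}z=k$, then $\operatorname{ord}g=Lk-D$, where $D$ is the dimension of the column module of $T$ modulo $t^k$. These orders occur with probability

$$
\lesssim F^{-k-|P|k+(J-3)D}.
$$

By Proposition 3, each divisor with $k\ge1$ has $a-|P|k+(J-3)D>0$. This also holds for $k=0$, because then $D=0$. By (12), the function

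$$
|z|^{-|P|}\big(|z|^L/\|g\|\big)^{J-3}
$$

is locally integrable. Integrating over $0<z<1$ and $\|T\|\le1$, and replacing $T$ by $zT$, gives

$$
\int_{\mathbb R^P}\min(1,\|T\|^{-1})\det(I_L+TT^\top)^{-(J-3)/2}\,dT<\infty .
$$

Since $\det(I_L+TT^\top)\ge1+\|T\|^2$, this implies (17). ∎

**Proof of Theorem 2(ii):** By absolute continuity, it suffices to take $A^*$ and $B^*$ standard Gaussian. If $X$ is drawn independently from the prior, then $X-X^*$ has characteristic function $\det(I_L+TT^\top)^{-J/2}$. By (17), its entries on $\Omega$ have a bounded joint density, and so do its entries on $\Omega\cup\{(l,m)\}$.

We next bound the evidence from below. Consider the point $A=(A^*,0)$, $B=(B^*,B')$, whose product is $X^*$. The differential of $(A,B)\mapsto W\bullet(BA^\top)$ fails to be onto $\mathbb R^\Omega$ at this point only if some nonzero $T\in\mathbb R^\Omega$ satisfies

$$
TA^*=0,\qquad T^\top B=0.
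$$

For $T$ of rank $w$, these are $Jw$ independent linear conditions on $(A^*,B)$. By Lemma 1, such $T$ form a set of dimension less than $Jw$. The differential is therefore onto for almost every $(A^*,B^*,B')$. Hence, for almost every $(A^*,B^*)$,

$$
\liminf_{\sigma\to0}\ \sigma^{-|\Omega|}\phi\big(\|W\bullet(X-X^*)\|\le\sigma\big)>0. \tag{18}
$$

The expectation of the quantity in (18) is bounded, because the joint density is bounded. Markov's inequality and the Borel–Cantelli lemma along $\sigma=2^{-j}$ then give $\lambda_W=|\Omega|/2$ almost everywhere.

Let $Z_\sigma$ be the marginal density of the observed entries of $Y$, and put

$$
N_{\sigma,\delta}=Z_\sigma\,\Pi(|X_{lm}-X^*_{lm}|\le\delta).
$$

The bounded joint density gives $\mathbb EN_{\sigma,\delta}=O(\delta)$, uniformly in $\sigma$. Thus

$$
\mathbb E\,\Pi(|X_{lm}-X^*_{lm}|\le\delta)\le\Pr(Z_\sigma<\sqrt\delta)+O(\sqrt\delta).
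$$

By (18), $\liminf_{\sigma\to0}Z_\sigma>0$ almost surely. Letting $\sigma\to0$ and then $\delta\to0$ finishes the proof. ∎

**Proof of Theorem 1:** Under the posterior, $X/c$ has the posterior law for unit prior variances, data $Y/c$ and noise level $\tau=\sigma/c$. Part (i) is therefore Theorem 2(i) with $H^*=0$ and $\mathcal E=Y/\sigma$.

For part (ii), let $\psi(T)=\det(I_L+TT^\top)^{-H/2}$ and $\psi_{lm}=-i\,\partial\psi/\partial T_{lm}$. Then $|\psi_{lm}|\le H\psi$. Fourier inversion gives

$$
\widehat X_{lm}=c\,\frac{\int_{\mathbb R^\Omega}\psi_{lm}(T)\,e^{-\tau^2\|T\|^2/2-i\operatorname{tr}(T^\top Y)/c}\,dT}{\int_{\mathbb R^\Omega}\psi(T)\,e^{-\tau^2\|T\|^2/2-i\operatorname{tr}(T^\top Y)/c}\,dT}. \tag{19}
$$

By (17) with $J=H$, the denominator tends to $\int_{\mathbb R^\Omega}\psi>0$, and its derivatives in $Y$ are $O(1/c)$.

For an observed position, $\widehat X_{lm}-Y_{lm}$ equals $\sigma^2$ times the logarithmic derivative of the denominator in $Y_{lm}$. It therefore tends to zero.

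For a missing position, $\psi_{lm}$ changes sign when row $l$ of $T$ is negated, and also when column $m$ is negated. No observed position lies in both. The constant and linear terms of $e^{-i\operatorname{tr}(T^\top Y)/c}$ thus contribute nothing to the numerator of (19). By (17), the numerator is $O(c^{-2})$, and so $\widehat X_{lm}\to0$.

Finally, under the prior, the entries of $X/c$ on $\Omega\cup\{(l,m)\}$ have a bounded joint density. As the denominator of (19) has a positive limit, the posterior density of $X_{lm}/c$ is bounded uniformly for large $c$. Every bounded interval for $X_{lm}$ therefore has posterior probability $O(1/c)$. ∎

## 4 Conclusions

For proportional dimensions and independently missing entries, model-induced regularization of the exact posterior has a sharp capacity, determined by the learning coefficient of the fully observed model. With square factors and a flat prior, this capacity is one quarter of the entries. Under condition (2), the same formula separates posterior recovery of all missing entries from recovery of none.

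Theorem 2 leaves out the case where $H^*$ is proportional to $L$ and $M-L>H-H^*$. Our bounds also do not say how small $\sigma/c$ must be in terms of the dimensions, and they do not concern the variational approximation. These questions remain for future work.
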